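\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{thmone}{Theorem 1}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\mel}[3]{\langle#1|#2|#3\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Mode-independent variance bounds for fermionic shadows by Gaussian conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the estimation of Slater determinant overlaps from particle-preserving classical shadows of an $\eta$-particle state on $n$ modes. West, Cerezo and Larocca proved that the single-shot variance is at most $(\eta+1)H_{\eta+1}$, with $H_m$ the $m$th harmonic number, using spherical functions, the Jacobi ensemble and orthogonal polynomials. Here we give a short elementary proof of this bound, with the same constant and for every input state. We show that the shadow is a conditional expectation of a tensor product of $\eta$ single-particle Gaussian estimators. Jensen's inequality and Wick's theorem then reduce the bound to one binomial sum, in which $n$ does not appear. No formula for the measurement channel or its inverse is needed, and the invertibility of the channel is proved along the way. The argument also covers off-diagonal matrix elements, and recovers the bound $(2\eta+1)\|h_0\|_2^2$ for quadratic observables.
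\end{abstract}

\maketitle

\section{Introduction}

Many quantum algorithms end by extracting a long list of expectation values from a limited supply of copies of a state. For fermions the quantities wanted are often overlaps with Slater determinants, which are, for instance, the quantum input to quantum-classical auxiliary-field Monte Carlo~\cite{huggins}.

\textit{Classical shadows}~\cite{hkp} allow all such quantities to be estimated from a single record of randomized measurements, at a cost governed by the variance of a single-shot estimator. With random matchgates on $n$ modes~\cite{zrm,wan}, the variance for a Slater overlap is $\mco(\sqrt n\log n)$~\cite{wan}. Low~\cite{low} studied random orbital rotations, which conserve the particle number $\eta$, and found a constant variance on average over the target. The worst case was settled by West, Cerezo and Larocca~\cite{wcl}, whose main theorem is the bound $(\eta+1)H_{\eta+1}$. Complex overlaps have since been treated by Zhao \textit{et al.}~\cite{zger}, using ancillary modes, and by Nappi \textit{et al.}~\cite{nappi}, who extend the $\mco(\eta\log\eta)$ guarantee to matrix elements between two determinants. Independently of Ref.~\cite{wcl}, Koizumi \textit{et al.}~\cite{koizumi} bounded the variance of $k$-body correlators by $(k+1)\eta^k/k!$, which is of optimal order at fixed $k$ but exponentially large at $k=\eta$. They also repaired a gap in the proof in Ref.~\cite{low} that the measurement channel is invertible.

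Our main contribution is a much simpler proof of the theorem of West, Cerezo and Larocca (see Table~\ref{tab:one}). They compute the worst-case second moment exactly, as a function of $n$ and $\eta$, and discard the dependence on $n$ at the end. We discard it at the start, by comparing the protocol with an auxiliary experiment in which each particle is measured separately and returns a vector in $\C^n$. The true protocol amounts to remembering only the span of these vectors, and its estimator is the average of the auxiliary one over what has been forgotten. Averaging cannot increase a second moment, and the auxiliary second moment can be computed one particle at a time. As a second application, the same comparison gives the bound of Ref.~\cite{wcl} for quadratic observables.

The separate ingredients are familiar. Reducing a variance by conditioning is the Rao--Blackwell argument~\cite{blackwell}. Shadows taken register by register in first quantization were used by Babbush \textit{et al.}~\cite{babbush} for reduced density matrices. Our single-particle estimator is the usual one for heterodyne detection~\cite{cahill}, and its second moment is a Gaussian version of the formula for global Clifford shadows in Ref.~\cite{hkp}. The flatness of the marginals of a Slater determinant is classical~\cite{coleman}. What is new, to our knowledge, is the identification of the particle-preserving shadow as a conditional expectation of the product estimator, and the resulting derivation of the bound.

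\begin{table}[h]
\begin{tabular}{|l|l|l|}
\hline
Step & Ref.~\cite{wcl} & This work\\ \hline
Inverse channel & Explicit formula, taken from Ref.~\cite{low} & No formula needed\\ \hline
Worst-case state & Spherical functions, Bochner--Godement theorem & $\Tr[\rho X]\le\|X\|_\infty$\\ \hline
Second moment & Jacobi ensemble, Andr\'eief's identity, Jacobi polynomials & Three Wick pairings\\ \hline
\end{tabular}
\caption{The tools used at each stage of the two proofs of the bound $(\eta+1)H_{\eta+1}$.}
\label{tab:one}
\end{table}

\section{Preliminaries}

We first fix notation and recall the protocol. Let $1\le\eta\le n$. We regard the $\eta$-particle space $\mch_\eta=\Lambda^\eta(\C^n)$ as the antisymmetric subspace of $(\C^n)^{\otimes\eta}$, whose tensor factors we call \textit{registers}. The orthogonal projector onto $\mch_\eta$ is denoted by $A$, and $D=\Tr A=\binom n\eta$. An orbital rotation $u\in U(n)$ acts as $U_\eta(u)=u^{\otimes\eta}$. A \textit{Slater determinant} is a unit vector $\ket\phi$ in the line $\Lambda^\eta V$, for some $\eta$-dimensional subspace $V\subseteq\C^n$. Its projector, written $\Pi_\phi$ or $\Pi_V$, determines and is determined by $V$. When $V$ is spanned by the coordinate vectors indexed by $Z\subseteq[n]$ we write $\Pi_Z$.

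For an operator $X$ on $(\C^n)^{\otimes\eta}$ and a set of registers $B\subseteq[\eta]$, the \textit{marginal} $X_B$ is the partial trace of $X$ over the registers outside $B$. An operator on some of the registers is understood to act as the identity on the others; in particular $X_\emptyset=\Tr[X]\id$.

In the protocol of Ref.~\cite{low}, one applies $U_\eta(u)$, with $u$ Haar random, to a state $\rho$ on $\mch_\eta$. One then measures the set $Z$ of occupied modes and records $\Pi=U_\eta(u)^\dagger\Pi_ZU_\eta(u)$. For each of the $D$ values of $Z$, a Haar random $u$ gives this projector the uniform (that is, $U(n)$-invariant) distribution $d\Pi$ on Slater determinants. Including the Born probability, the record is therefore distributed as
\begin{equation}\label{eq:law}
  D\Tr[\rho\Pi]\,d\Pi\,.
\end{equation}
Its mean defines the \textit{measurement channel} $\mcm(\rho)=D\int\Tr[\rho\Pi]\,\Pi\,d\Pi$, a trace-preserving linear map on $\End(\mch_\eta)$, which we will show to be invertible. The \textit{shadow} is $\hat\rho=\mcm^{-1}(\Pi)$, and $\Tr[O\hat\rho]$ is an unbiased estimator of $\Tr[O\rho]$. For $O=\Pi_\phi$ this estimator is $\hat\Pi_\phi=\mel{\phi}{\hat\rho}{\phi}$.

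\section{Results}

We start with the bound for Slater determinants and an outline of its proof.

\begin{thm}\label{thm:one}
For every state $\rho$ on $\mch_\eta$ and all Slater determinants $\ket\phi,\ket\chi\in\mch_\eta$,
\begin{equation}
  \E\,|\mel{\phi}{\hat\rho}{\chi}|^2\le(\eta+1)H_{\eta+1}\,,\qquad H_m=\sum_{j=1}^m\frac1j\,.
\end{equation}
In particular, $\Var[\hat\Pi_\phi]\le(\eta+1)H_{\eta+1}$.
\end{thm}

The last assertion is Theorem~1 of Ref.~\cite{wcl}, where it is stated for $\eta\le n/2$. Allowing $\chi\neq\phi$, as in Ref.~\cite{nappi}, takes no extra work. The complete proof is Appendix~\ref{sec:sd}.

\begin{proof}[Proof of Theorem~\ref{thm:one} (sketch)]
Take $\eta$ independent Gaussian vectors $g_i\in\C^n$, and reweight their joint law by $\Tr[\rho\bigotimes_i\proj{g_i}]$. Then $S=\bigotimes_i(\proj{g_i}-\id)$ is an unbiased estimator of $\rho$, and the Slater determinant $\Pi$ spanned by the $g_i$ has the law~\eqref{eq:law}. By symmetry, the conditional expectation of $ASA$ given $\Pi$ is a linear function of $\Pi$. Being linear and unbiased, it must be $\mcm^{-1}(\Pi)$.

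By Jensen's inequality we may thus replace $\hat\rho$ by $S$. Wick's theorem gives three terms for each register, and so one term for each pair of disjoint sets $B,C$ of registers:
\begin{equation}\label{eq:key}
  \E\,|\mel{\phi}{\hat\rho}{\chi}|^2\le\sum_{B\cap C=\emptyset}\Tr\big[\rho\,(\Pi_\phi)_B(\Pi_\chi)_C\big]\,.
\end{equation}
A $b$-register marginal of a Slater determinant has operator norm $1/\binom\eta b$, and summing the products of these norms gives exactly $(\eta+1)H_{\eta+1}$.
\end{proof}

Next, let $h$ be a Hermitian operator on $\C^n$, and let $h^{(i)}$ denote $h$ acting on register $i$. The associated particle-preserving quadratic observable is $\sum_ih^{(i)}$, with estimator $\hat h=\sum_i\Tr[h^{(i)}\hat\rho]$. In Appendix~\ref{sec:ham} the same comparison yields Theorem~4 of Ref.~\cite{wcl}, again with its original constant:

\begin{thm}\label{thm:ham}
For every state $\rho$ on $\mch_\eta$ we have $\Var[\hat h]\le(2\eta+1)\|h_0\|_2^2$, where $h_0=h-\Tr[h]\id/n$ and $\|h_0\|_2^2=\Tr[h_0^2]$.
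\end{thm}

\section{Discussion}

The proof explains both why the bound is independent of $n$ and where its constant comes from. In a Wick expansion, a factor of $n$ arises from a closed index loop that meets no operator. Subtracting the identity from $\proj{g_i}$ removes the self-contractions, and none of the three remaining pairings contains such a loop. Moreover, when $\rho=\Pi_\phi=\Pi_\chi$ the operator norm estimate is an equality, because $\ket\phi$ is a top eigenvector of each of its own marginals. Thus $(\eta+1)H_{\eta+1}$ is exactly the worst-case second moment of the Gaussian estimator, for every $n$.

The only loss in the worst case is therefore in Jensen's inequality. Our argument does not measure this loss, and so does not replace the exact calculation by which Ref.~\cite{wcl} proves its separate tightness theorem.

Finally, the derivation of Eq.~\eqref{eq:key} does not use that the targets are Slater determinants. It bounds the variance for any pure target in terms of the reduced density matrices of that target. It would be interesting to know for which correlated states the resulting bound is polynomial in $\eta$.

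\appendix

\section{Bounding the variance of Slater determinant overlaps}\label{sec:sd}

This appendix contains the whole proof of Theorem~\ref{thm:one}. We first record a standard fact about exterior powers.

\begin{lem}\label{lem:flat}
Let $V\subseteq\C^n$ have dimension $\eta$, and let $B$ be a set of $b$ registers. Then $\|(\Pi_V)_B\|_\infty=1/\binom\eta b$. Any operator on these registers that is supported on $\Lambda^bV$, and commutes with $u^{\otimes b}$ for every unitary $u$ preserving $V$, is a multiple of $(\Pi_V)_B$.
\end{lem}

\begin{proof}
Fix an orthonormal basis of $V$. Commuting with diagonal unitaries makes such an operator diagonal in the wedge basis of $\Lambda^bV$, and commuting with permutations of the basis makes its diagonal entries equal. It is thus a multiple of the projector onto $\Lambda^bV$, which has rank $\binom\eta b$. The marginal $(\Pi_V)_B$ is itself such an operator, and has unit trace.
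\end{proof}

We now set up the auxiliary experiment. Let $g_1,\dots,g_\eta$ be independent standard complex Gaussian vectors in $\C^n$, normalized so that $\proj{g_i}$ has mean $\id$. Write $\E_0$ for their expectation, and define
\begin{equation}
  G=\bigotimes_{i=1}^\eta\proj{g_i}\,,\qquad
  S=\bigotimes_{i=1}^\eta\big(\proj{g_i}-\id\big)\,,\qquad
  \E_\rho[f]=\E_0\big[f\Tr[\rho G]\big]\,.
\end{equation}
Since $G\ge0$ and $\E_0[G]=\id$, the functional $\E_\rho$ is the expectation for a probability measure.

\begin{lem}\label{lem:wick}
We have $\E_\rho[S]=\rho$ and, for all operators $X,Y$ on $(\C^n)^{\otimes\eta}$,
\begin{equation}
  \E_\rho\Tr[XSYS]=\sum_{\substack{B,C\subseteq[\eta]\\ B\cap C=\emptyset}}\Tr[\rho X_BY_C]\,.
\end{equation}
\end{lem}

\begin{proof}
Let $z$ be a single standard complex Gaussian vector, and put $s=\proj z-\id$. Wick's theorem~\cite{reed} states that $\E_0[z_{i_1}\bar z_{j_1}\cdots z_{i_m}\bar z_{j_m}]=\sum_\pi\prod_a\delta_{i_aj_{\pi(a)}}$, where $\pi$ runs over the permutations of $[m]$. Replacing a factor $z_i\bar z_j$ by $s_{ij}=z_i\bar z_j-\delta_{ij}$ deletes the pairings that join this $z_i$ to this $\bar z_j$. Hence
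\begin{equation}\label{eq:pairings}
  \E_0[s_{ij}\,z_p\bar z_q]=\delta_{iq}\delta_{pj}\,,\qquad
  \E_0[s_{ij}s_{kl}\,z_p\bar z_q]=\delta_{iq}\delta_{kj}\delta_{pl}+\delta_{il}\delta_{kq}\delta_{pj}+\delta_{il}\delta_{kj}\delta_{pq}\,.
\end{equation}
Contracting with $n\times n$ matrices $x,y$ gives
\begin{equation}\label{eq:single}
  \E_0\big[\Tr[xs]\,\proj z\big]=x\,,\qquad
  \E_0\big[\Tr[xsys]\,\proj z\big]=\Tr[y]\,x+\Tr[x]\,y+\Tr[x]\Tr[y]\,\id\,.
\end{equation}
For product operators $X=\bigotimes_ix_i$ and $Y=\bigotimes_iy_i$, independence lets us take the tensor product of these identities over the registers:
\begin{equation}
  \E_0\big[\Tr[XS]\,G\big]=X\,,\qquad
  \E_0\big[\Tr[XSYS]\,G\big]=\sum_{B\cap C=\emptyset}X_BY_C\,.
\end{equation}
Here $B$ and $C$ are the sets of registers on which the first and the second of the three terms are chosen. By linearity in $X$ and in $Y$, both formulas hold for all operators. Taking the trace against $\rho$ proves the lemma.
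\end{proof}

The next lemma connects this experiment to the protocol. Almost surely the $g_i$ span an $\eta$-dimensional space $V$, and we set $\Pi=\Pi_V$.

\begin{lem}\label{lem:cond}
Under $\E_\rho$ the projector $\Pi$ has the law~\eqref{eq:law}. The channel $\mcm$ is invertible, and
\begin{equation}
  \mcm^{-1}(\Pi)=\E_\rho[ASA\mid\Pi]\,.
\end{equation}
\end{lem}

\begin{proof}
Applying one independent Haar random unitary to all of the $g_i$ changes neither their Gaussian law nor their inner products. Under $\E_0$, therefore, $\Pi$ is uniform and independent of the inner products, and the conditional law of the $g_i$ given $\Pi$ is invariant under the unitaries preserving $V$.

For $B\subseteq[\eta]$, let $\gamma_B\in\Lambda^{|B|}V$ be the antisymmetric projection of $\bigotimes_{i\in B}g_i$, with $\gamma_\emptyset=1$. Its norm depends only on the inner products. In particular $AGA=w\Pi$, where $w=\|\gamma_{[\eta]}\|^2$ is independent of $\Pi$ under $\E_0$ and has mean $\E_0\Tr[AG]=D$. Since $\rho=A\rho A$, the weight defining $\E_\rho$ factorizes as $\Tr[\rho G]=w\Tr[\rho\Pi]$. This proves the first claim, and shows that
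\begin{equation}
  \E_\rho[f\mid\Pi]=\frac1D\,\E_0[wf\mid\Pi]\,.
\end{equation}

Take $f=\proj{\gamma_B}$. The right-hand side is then supported on $\Lambda^{|B|}V$ and invariant under the unitaries preserving $V$, so Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:linear}
  \E_\rho\big[\,\proj{\gamma_B}\;\big|\;\Pi\,\big]=c_B\,\Pi_B\,,
\end{equation}
where $\Pi_B$ is the marginal of $\Pi$ on $B$. Taking the trace and using independence, we find that $c_B=\E_0[w\|\gamma_B\|^2]/D$ depends on neither $\Pi$ nor $\rho$.

Now expand the product defining $S$. As $A$ absorbs the antisymmetrizer of any set of registers, we have $ASA=\sum_B(-1)^{\eta-|B|}A\proj{\gamma_B}A$. Consequently
\begin{equation}\label{eq:L}
  \E_\rho[ASA\mid\Pi]=\mcl(\Pi)\,,\qquad\text{where}\quad
  \mcl(X)=\sum_{B\subseteq[\eta]}(-1)^{\eta-|B|}c_B\,AX_BA
\end{equation}
is a fixed linear map on $\End(\mch_\eta)$. Applying $\E_\rho$ to both sides, and using $\E_\rho[S]=\rho$ and $\E_\rho[\Pi]=\mcm(\rho)$, we get $\rho=\mcl(\mcm(\rho))$ for every state $\rho$. The states span the finite-dimensional space $\End(\mch_\eta)$, so $\mcl=\mcm^{-1}$.
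\end{proof}

\noindent
The three lemmas now give the theorem, which we repeat here.

\begin{thmone}
For every state $\rho$ on $\mch_\eta$ and all Slater determinants $\ket\phi,\ket\chi\in\mch_\eta$, we have $\E\,|\mel{\phi}{\hat\rho}{\chi}|^2\le(\eta+1)H_{\eta+1}$. In particular, $\Var[\hat\Pi_\phi]\le(\eta+1)H_{\eta+1}$.
\end{thmone}

\begin{proof}
By Lemma~\ref{lem:cond}, $\mel{\phi}{\hat\rho}{\chi}$ is distributed as $\E_\rho[\mel{\phi}{S}{\chi}\mid\Pi]$. Since $S$ is Hermitian, $|\mel{\phi}{S}{\chi}|^2=\Tr[\Pi_\phi S\Pi_\chi S]$. Jensen's inequality, Lemma~\ref{lem:wick} and Lemma~\ref{lem:flat} therefore give, in turn,
\begin{equation}
  \E\,|\mel{\phi}{\hat\rho}{\chi}|^2
  \le\E_\rho\Tr[\Pi_\phi S\Pi_\chi S]
  =\sum_{B\cap C=\emptyset}\Tr\big[\rho\,(\Pi_\phi)_B(\Pi_\chi)_C\big]
  \le\sum_{B\cap C=\emptyset}\frac1{\binom{\eta}{|B|}\binom{\eta}{|C|}}\,.
\end{equation}
There are $\binom\eta b\binom{\eta-b}{c}$ disjoint pairs with $|B|=b$ and $|C|=c$. By the hockey-stick identity, the last sum is
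\begin{equation}
  \sum_{c=0}^\eta\frac1{\binom\eta c}\sum_{b=0}^{\eta-c}\binom{\eta-b}{c}
  =\sum_{c=0}^\eta\frac{\binom{\eta+1}{c+1}}{\binom\eta c}
  =\sum_{c=0}^\eta\frac{\eta+1}{c+1}
  =(\eta+1)H_{\eta+1}\,.
\end{equation}
The variance bound follows on taking $\chi=\phi$, since a variance is at most the second moment.
\end{proof}

\section{Bounding the variance of quadratic observables}\label{sec:ham}

Here we prove Theorem~\ref{thm:ham}, keeping the notation of Appendix~\ref{sec:sd}.

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Since $\Tr\hat\rho=1$, adding a multiple of $\id$ to $h$ shifts $\hat h$ by a constant, so we may assume $\Tr h=0$. Put $O=\sum_ih^{(i)}$ and
\begin{equation}
  f=\sum_i\Tr\big[h(\proj{g_i}-\id)\big]=\sum_i\mel{g_i}{h}{g_i}\,.
\end{equation}
By Eq.~\eqref{eq:linear} with $B=\{i\}$, we have $\E_\rho[f\mid\Pi]=\ell(\Pi)$ for a linear functional $\ell$ that does not depend on $\rho$. The first identity in Eq.~\eqref{eq:single} gives $\ell(\mcm(\rho))=\E_\rho[f]=\Tr[O\rho]$ for every state $\rho$. Hence $\ell(\Pi)=\Tr[O\mcm^{-1}(\Pi)]=\hat h$, and Jensen's inequality yields $\Var[\hat h]\le\E_\rho[f^2]=\Tr\big[\rho\,\E_0[f^2G]\big]$.

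From Eq.~\eqref{eq:pairings} we have $\E_0\big[\Tr[hs]^2\,\proj z\big]=\|h\|_2^2\id+2h^2$, which handles the diagonal terms of $f^2$. The cross terms factorize, so
\begin{equation}
  \E_0[f^2G]=\sum_i\Big(\|h\|_2^2\id+2(h^2)^{(i)}\Big)+\sum_{i\ne j}h^{(i)}h^{(j)}
  =\eta\|h\|_2^2\id+\sum_i(h^2)^{(i)}+O^2\,.
\end{equation}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $h$. On $\mch_\eta$ the last two operators have eigenvalues $\sum_{p\in Z}\lambda_p^2\le\|h\|_2^2$ and $\big(\sum_{p\in Z}\lambda_p\big)^2\le\eta\|h\|_2^2$ respectively, where $Z$ runs over the $\eta$-element subsets of $[n]$. Adding the three contributions gives $(2\eta+1)\|h\|_2^2$.
\end{proof}

\end{document}
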